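# Lower and Upper Bounds on the Sketch Dimension of Randomized V-BLAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelleg, Avron, and Toledo approximate the V-BLAST permutation of $n$ columns by choosing $b$ pivots at a time from a sketch with $k$ rows. For a constant failure probability, they prove that $k=O(\varepsilon^{-2}b\log n)$ rows make every pivot greedy to within a factor $1+\varepsilon$. We study how far this bound can be improved. For random sign sketches the logarithm is real: if $b$ and $n/b$ exceed an absolute constant and $k$ is sufficiently large, a pivot can be off by a factor $1+\Omega(\sqrt{b\log(n/b)/k})$. Gaussian sketches do better. When $b\ge\log^5 n$, we prove that $O(\varepsilon^{-2}b\log\log n)$ Gaussian rows suffice for the unmodified algorithm, and we construct an example that requires $\Omega(\varepsilon^{-2}b)$. A weaker guarantee, that the smallest diagonal element of the $R$ factor is within $1+\varepsilon$ of the best possible, needs only $O(b/\varepsilon+\varepsilon^{-2}\log n)$ Gaussian rows. All results are for real matrices in exact arithmetic.

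## 1. Introduction

Receivers in multiple-antenna communication systems solve least-squares problems $\min_x\|Ax-y\|_2$ in which the elements of $x$ come from a discrete set. The usual solvers begin with a factorization $AP=QR$, and they work best when $R$ has no small diagonal elements. The V-BLAST permutation $P$ is built greedily, and it maximizes the smallest magnitude on the diagonal [2].

Pelleg, Avron, and Toledo [1] recently proposed a cache-efficient approximation of this permutation. Their algorithm selects a block of $b$ columns from a random sketch with $k=b+p$ rows. They prove two guarantees: every selection is nearly greedy, and the smallest diagonal element is nearly optimal. Both hold with probability $1-\delta$ when

$$k\ge C\varepsilon^{-2}\bigl(b\log n+\log(1/\delta)\bigr).\tag{1}$$

The term $b\log n$ pays for adaptivity. Later pivots are measured with the sketch that chose the earlier ones, so the proof takes a union bound over all sets of $b$ columns. The cache analysis in [1], on the other hand, assumes $p=O(b)$, and the experiments use $b=16$ and $p=6$.

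This article examines how much of (1) is necessary. The answer depends on both the sketch and the guarantee. For fixed $\delta$, and with $b$ larger than an absolute constant, we show the following.

- **Sign sketches attain the bound.** The proof of (1) also applies to sketches with independent $\pm1$ entries. For these, the error $\sqrt{b\log n/k}$ in the greedy guarantee does occur when $b\le\sqrt n$ and $k$ is large (Theorem 1).
- **Gaussian sketches beat it, but only by about a logarithm.** The greedy guarantee requires $k=\Omega(\varepsilon^{-2}b)$ (Theorem 2). It holds with $k=O(\varepsilon^{-2}(b\log\log n+\log^5n))$ (Theorem 6).
- **The guarantee on the smallest diagonal element is cheaper.** It holds for Gaussian sketches with $p=O(b/\varepsilon+\varepsilon^{-2}\log n)$ (Theorem 3). For fixed $\varepsilon$ and $b\ge\log n$, this is the regime $p=O(b)$ of the cache analysis.

Sign and Gaussian matrices satisfy the same subspace-embedding bounds. The first two results therefore show that these bounds do not determine the accuracy of sketched pivoting.

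Section 2 describes the algorithm and earlier work. Section 3 constructs the two examples. Sections 4 and 5 prove the upper bounds, and Section 6 lists what remains open. One calculation is deferred to the appendix.

## 2. Background

### 2.1. The V-BLAST Permutation

Let $A=QR$ be a real matrix with $n\ge2$ independent columns, where $R$ has a positive diagonal. Let $l_1,\dots,l_n$ be the columns of $L=R^{-T}$. Every lower triangular $L$ with a positive diagonal arises in this way, so our examples specify $L$.

The *residual* of $l_j$ with respect to a set $S$ is its component orthogonal to $\{l_i:i\in S\}$. We denote its Euclidean norm by $d(j\mid S)$. We describe a permutation by its *pivots* $c_1,c_2,\dots$, with $c_1$ placed last, and we write $S_t=\{c_1,\dots,c_t\}$.

Diagonal element $n-t+1$ of the $R$ factor of $AP$ has magnitude $1/d(c_t\mid S_{t-1})$ [3]. V-BLAST always selects a shortest residual. This minimizes $\max_t d(c_t\mid S_{t-1})$ over all permutations [2], and we call the minimum $\mathrm{OPT}$. We measure an approximate permutation by

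$$\text{greedy loss}=\max_t\frac{d(c_t\mid S_{t-1})}{\min_{j\notin S_{t-1}}d(j\mid S_{t-1})},\qquad \text{max-min loss}=\frac{\max_t d(c_t\mid S_{t-1})}{\mathrm{OPT}}.$$

### 2.2. The Algorithm of Pelleg, Avron, and Toledo

At the start of a block, the algorithm holds the exact residuals of the unselected columns. It multiplies them by a fresh random matrix $G$ with $k=b+p$ rows, where $b\le n$. It then takes $b$ steps. Each step selects the column whose sketch is closest to the span of the sketches already selected in the block.

Lemmas 1 and 3 of [1] show that under (1), both losses are at most $(1+\varepsilon)/(1-\varepsilon)$ with probability $1-\delta$. They are stated for Gaussian $G$. Their proofs use only the subspace-embedding property, which sign matrices have with the same dimension up to a constant [12, Theorem 4.6.1].

### 2.3. Sketched Pivoting and Adaptive Queries

Pivoting on a sketch was introduced for the largest-norm rule by Duersch and Gu [4] and by Martinsson et al. [5]. Grigori and Xue [6] use subspace embeddings to analyze sketched strong rank-revealing QR. Xiao, Gu, and Langou [7] state a guarantee for the largest-norm rule with logarithmic $p$. Their argument treats the reduced sketch as Gaussian given the pivots. Theorem 2 shows that the corresponding guarantee is false for the smallest-norm rule.

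Linear sketches are known to be vulnerable to adaptive queries [8], and our examples borrow from two attacks. Theorem 1 uses the equal column norms of a sign matrix, as do Ben-Eliezer et al. [9]. Theorem 2 uses the comparison of $\|G(v+u)\|$ with $\|G(v-u)\|$ from Cherapanamjeri and Nelson [10, Section 5]. In our setting the matrix is fixed in advance, so the pivot rule must be made to carry out the attack. The use of a shifted Gaussian vector in Section 5 is inspired by PAC-Bayesian margin bounds [11].

### 2.4. Conventions and Standard Estimates

Throughout, $0<\varepsilon<1$, $0<\delta\le1/2$, and $\Lambda=\log(n/\delta)\ge\log4$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. "Gaussian" means standard Gaussian. We use the following standard facts.

- **(F1)** We have $\Pr[\chi_d^2\le(1-x)d]\le e^{-x^2d/4}$, and $\mathbb E e^{\theta(\chi_d^2-d)}\le e^{2\theta^2d}$ for $0\le\theta\le1/4$. The median of $\chi^2_d$ exceeds $d-1$. The Gamma-function formula for moments gives $\mathbb E(\sqrt d/\chi_d)^s\le e^{3s^2/d}$ for $1\le s\le d/2$.
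- **(F2)** If $\xi$ is Gaussian and $\Pr[\xi\in K]\ge1/2$, then $\Pr[\operatorname{dist}(\xi,K)>x]\le e^{-x^2/2}$.
- **(F3)** If $\xi$ is Gaussian and $K=-K$, then $\Pr[\xi\in K+v]\ge e^{-\|v\|^2/2}\Pr[\xi\in K]$.
- **(F4)** If $\xi$ is Gaussian or a vector of independent signs, then $\Pr[|\xi\cdot x|>\sqrt{10\Lambda}\,\|x\|]\le2e^{-5\Lambda}$.

## 3. Matrices on Which the Sketch Misleads the Algorithm

Both examples work within the first block. The early selections inflate the sketched residual of one column. When that column becomes the shortest, the algorithm selects a longer one.

### 3.1. Sign Sketches

**Theorem 1.** *Let $b\ge C$ and $n\ge Cb$. For every $k\ge k_0(n,b)$ there is an $n$-by-$n$ input on which the algorithm, with a sketch of independent uniform signs, has greedy loss at least*
$$1+c\sqrt{b\log(n/b)/k}$$
*with probability at least $3/4$.*

*Proof.* Let $m=b-1$, $\ell=\log(n/b)$, and $\theta=\kappa/\sqrt m$, where $\kappa<1$ is a small absolute constant. Define the lower triangular matrix $L$ by

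$$l_j=e_j+\theta e_n\quad(j\le n-2),\qquad l_{n-1}=K'(e_{n-1}+e_n),\qquad l_n=Ke_n.$$

Suppose that a set $S$ of $i$ columns of the first kind has been selected. The residual of $e_n$ is

$$z=x_i\Bigl(e_n-\theta\sum_{s\in S}e_s\Bigr),\qquad \|z\|^2=x_i=\frac1{1+i\theta^2}.$$

The residuals of the three kinds of columns are $e_j+\theta z$, $K'(e_{n-1}+z)$, and $Kz$. The squared norms of the last two, divided by that of the first, are

$$\frac{K'^2(1+x_i)}{1+\theta^2x_i}\qquad\text{and}\qquad\frac{K^2x_i}{1+\theta^2x_i}.$$

Both ratios decrease strictly in $i$. Choose $K,K'$ so that at $i=m$ they have a common value below $1$, close enough to $1$ that both exceed $1$ at $i=m-1$. Then multiply $K'$ by $1+\beta/\sqrt k$, where $\beta=\kappa\sqrt{m\ell}/16$.

*The limiting process.* By the central limit theorem, $E_k=\sqrt k\,(G^TG/k-I)$ converges in distribution to a symmetric matrix $E$. This matrix has independent Gaussian entries above the diagonal, and its diagonal is zero.

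Consider a column with residual $y$. First-order perturbation of a least-squares problem shows that its squared sketched residual, divided by $k$, is

$$\|y\|^2+y^TE_ky/\sqrt k+O_{\Pr}(1/k).$$

There are finitely many comparisons, and their limits are almost surely strict. So the distribution of the first $b$ pivots converges to that of the following process.

Each of the first $m$ steps selects the unselected $j\le n-2$ that minimizes

$$E_{jn}-\theta\sum_{s\in S}E_{js}.\tag{2}$$

At step $b$, put $Y=z^TEz/x_m$. Column $n-1$ is selected if

$$2\beta+\frac{2e_{n-1}^TEz+x_mY}{1+x_m}<Y.$$

For this it suffices that $Y>4\beta+2e_{n-1}^TEz$. Row $n-1$ of $E$ is independent of the first $m$ pivots, so $e_{n-1}^TEz\le2$ with probability at least $0.97$.

*The accumulated bias.* Each of the following events has probability at least $0.95$.

1. At least $2m$ indices $j\le n-2$ have $E_{jn}\le-\sqrt\ell$. Their number is binomial with mean at least $cbe^{\ell/2}/\sqrt\ell\ge100b$.
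2. For all disjoint $S,T$ with $|S|\le m=|T|$, we have $|\sum_{j\in T,s\in S}E_{js}|\le C_1m^{3/2}\sqrt\ell$. There are $e^{O(m\ell)}$ such Gaussian sums, each with variance at most $m^2$.

At each step, average (2) over $m$ unselected indices from the first event. This shows that the minimum of (2) is at most $-(1-C_1\kappa)\sqrt\ell\le-\sqrt\ell/2$.

Since $E$ has zero diagonal, $Y/x_m$ equals $-2\theta$ times the sum of the $m$ minima. Hence $Y\ge\kappa\sqrt{m\ell}/2=8\beta>4\beta+4$. Column $n-1$ is therefore selected with limiting probability at least $0.87$. Its residual is $1+\beta/\sqrt k$ times that of column $n$. ∎

### 3.2. Gaussian Sketches

For a Gaussian sketch the diagonal of $E$ is not zero, and it masks the signal in (2). We cancel this noise by comparing nearly parallel columns. Selecting one of two such columns makes the other very short, so all later comparisons must take place at smaller scales.

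**Theorem 2.** *Let $b\ge C$, $n\ge b$, and $k\ge b$. There is an $n$-by-$n$ input on which the algorithm, with a Gaussian sketch, has greedy loss at least $1+c\sqrt{b/k}$ with probability at least $3/4$.*

*Proof.* Let $m=\lfloor b/10\rfloor$, $\theta=1/\sqrt m$, and $\beta=\sqrt{m/k}/10$. Take orthonormal vectors $u,z,v_1,\dots,v_m,f_1,\dots,f_m$, and put $f_0=0$. For a small $\varrho>0$, $1\le i\le m$, and $s=\pm1$, use the columns

$$x_i^s=f_{i-1}+\varrho^i(v_i+s\theta u),\qquad y_i^s=f_{i-1}+2\varrho^i(v_i+s\theta u)+\varrho^{i+1}f_i .$$

Add the decoy column $f_m+\sqrt2\,\theta\varrho^m(1+\beta)z$. Fill the remaining columns with further orthonormal vectors. This matrix is singular, which we repair at the end.

*The order of selection.* For almost every $G$, the following holds once $\varrho$ is small enough. Before stage $i$, the selected columns span the vectors $v_j+s_j\theta u$ and $f_j$ with $j<i$, for some signs $s_j$. The four columns of stage $i$ then have sketched residuals of order $\varrho^i$, and all others are of larger order.

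The algorithm selects $x_i^{s_i}$, where $s_i$ minimizes the sketched residual of $v_i+s\theta u$. Now $y_i^{s_i}$ is the only column with a residual of order $\varrho^{i+1}$, so it is selected next. This adds $f_i$ to the span and starts stage $i+1$.

After $m$ stages the residual of $u$ has norm $1/\sqrt2$. Column $x_m^{-s_m}$ then has residual norm $\sqrt2\,\theta\varrho^m$, and the residual of the decoy is $1+\beta$ times longer. Let $\hat u,\hat z$ be the sketched residuals of $u,z$. The decoy is selected if

$$(1+\beta)^2\|\hat z\|^2<2\|\hat u\|^2.\tag{3}$$

*The accumulated bias.* Let $d\ge0.8k$ be the current dimension of the reduced sketch, and let $U=(d-2)/\|\hat u\|^2$. At the start of stage $i$, the sketched residual of $v_i$ is a fresh Gaussian vector. Let $\zeta$ be its component along $\hat u$. The algorithm takes $s_i=-\operatorname{sign}\zeta$, which changes $U$ to

$$U'=\frac{d-3}{\|\hat u\|^2}\Bigl(1+\frac{D^2}{\chi^2_{d-1}}\Bigr),\qquad D=|\zeta|-\theta\|\hat u\|.$$

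The variable $(d-3)/\chi^2_{d-1}$ is independent of $D$. It has mean $1$ and variance $O(1/k)$. Conditionally on the past, we obtain

$$\mathbb EU'=U+\theta^2-\frac{2\sqrt{2/\pi}\,\theta}{\|\hat u\|},\qquad \operatorname{Var}U'\lesssim\frac{U^2}{k^2}+\frac{\theta^2U+\theta^4}{k}\lesssim\frac{1+U^2}{mk}.$$

The second step of each stage obeys the same formulas with $\theta$ replaced by $0$.

Let $\mathcal M_i$ be the martingale part of $U$ after $i\le2m$ steps. The initial value $U_0$ has mean $1$ and variance $O(1/k)$, and $0\le U_i\le U_0+1+\mathcal M_i$. Therefore

$$\mathbb E\mathcal M_i^2\lesssim\frac1{mk}\sum_{j<i}(1+\mathbb E\mathcal M_j^2),$$

and induction gives $\mathbb E\mathcal M_{2m}^2\lesssim1/k$. Also, except with exponentially small probability, $\|\hat u\|\le\|Gu\|\le1.5\sqrt k$ throughout.

By Chebyshev's inequality, with probability at least $0.8$ the final values satisfy

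$$U\le2-\sqrt{m/k}+C/\sqrt k,\qquad \|\hat z\|^2\le(d-2)(1+C/\sqrt k).$$

For large $m$ these give $\|\hat z\|^2/(2\|\hat u\|^2)\le1-\tfrac13\sqrt{m/k}$, which implies (3).

Fix $\varrho$ so that the stated order of selection has probability at least $0.99$. Then perturb the matrix to make it nonsingular. The selected columns are independent and the comparisons are strict, so a small enough perturbation keeps a loss of $1+\beta/2$ with probability $3/4$. Finally, multiply on the left by an orthogonal matrix to reach lower triangular form. This does not change the distribution of the sketch. ∎

## 4. Analysis of the Max-Min Loss

From here on the sketch is Gaussian.

**Theorem 3.** *If $p\ge C(b/\varepsilon+\Lambda/\varepsilon^2)$, then for every input the max-min loss is at most $1+\varepsilon$ with probability at least $1-\delta$.*

The example in Theorem 2 works by making a residual look too long. The following auxiliary lemma shows that much less oversampling prevents residuals from looking too short.

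**Lemma 4.** *Let $p\ge C(b/\varepsilon+\Lambda/\varepsilon^2)$, and condition on all previous blocks. With probability at least $1-\delta/(4n)$, at every step of the current block every sketched residual is at least $\sqrt{(1-\varepsilon)k}$ times as long as the corresponding true residual.*

### 4.1. A Normal Form for One Block

We continue to write $l_j$ for the columns of the reduced matrix at the start of the block. Fix a sequence $S=(c_1,\dots,c_m)$ of distinct columns, with $m<b$ and at least one column left over.

Let $q_1,\dots,q_m$ be the Gram–Schmidt vectors of this sequence, and let $V_t=\{q_1,\dots,q_{t-1}\}^\perp$. For $j\notin S_{t-1}$, let $l_j^{(t)}$ be the projection of $l_j$ onto $V_t$, and let $u_j^{(t)}=l_j^{(t)}/\|l_j^{(t)}\|$. Put $k_t=k-t+1$.

Householder reflections that triangularize $Gq_1,\dots,Gq_m$ split $G$ into $m$ rows $r_tq_t+\rho_t$ and a remainder $G'$ with $k-m$ rows. Because $S$ is fixed, rotational invariance makes all of these independent. Here $r_t\sim\chi_{k_t}$, the vector $\rho_t$ is Gaussian in $V_{t+1}$, and the rows of $G'$ are Gaussian in $V_{m+1}$. This is Bartlett's decomposition.

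For $l\in V_t$, define

$$N_t(l)^2=\sum_{s=t}^m\bigl((r_sq_s+\rho_s)\cdot l\bigr)^2+\|G'l\|^2 .$$

The sketched residual of column $j$ at step $t$ has norm $N_t(l_j^{(t)})$. Ties have probability zero. So the first $m$ pivots form $S$ on the event

$$\mathcal A_S:\qquad N_t(l_j^{(t)})>r_t\|l_{c_t}^{(t)}\|\quad\text{for all }t\le m\text{ and }j\notin S_t.$$

For fixed $r$ and $\rho$, this event is *increasing*: it depends only on the quadratic form $G'^TG'$, and it remains true when that form increases. It makes sense for a remainder with any number of rows.

**Lemma 5.** *Fix an increasing event and a unit vector $x\in V_{m+1}$. Let $\pi_d(s)$ be the probability of the event when $G'$ has $d$ Gaussian rows, conditioned on $\|G'x\|^2=s$. Then $\pi_d(s)\le\pi_{d+1}(s')$ whenever $s'\ge s$.*

*Proof.* By rotational invariance, we may fix $G'x$ to be any vector of the prescribed length. The restriction of $G'$ to $x^\perp$ remains Gaussian. Append the row $\sqrt{s'-s}\,x+\xi$, where $\xi$ is Gaussian in $V_{m+1}\cap x^\perp$. This increases the quadratic form and produces the second distribution. ∎

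### 4.2. Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Let $\Pi_S=\prod_{t\le m}\sqrt{k_t}/r_t$ and $X=7b\sqrt{\Lambda/p}$. By (F1) with $s=\sqrt{p\Lambda}$, we have $\Pr[\Pi_S>e^X]\le e^{-4b\Lambda}$. There are at most $n^b$ sequences, so all of them satisfy $\Pi_S\le e^X$ except with probability $\delta/(8n)$.

Fix $m$ and $j$. Let $d=k-m$, and for a sequence $S$ that omits $j$, let $x=u_j^{(m+1)}$. Note that $(1-\varepsilon)k\le(1-\varepsilon/2)d$. Write $\Pr^+$ for the distribution in which $G'$ has $d+1$ rows and $r,\rho$ are unchanged. Lemma 5 and (F1) give

$$\Pr\bigl[\mathcal A_S,\ \Pi_S\le e^X,\ \|G'x\|^2<(1-\varepsilon)k\bigr]\le2e^{-\varepsilon^2p/16}\,{\Pr}^+\bigl[\mathcal A_S,\ \Pi_S\le e^X\bigr].$$

The distribution $\Pr^+$ differs from that of a sketch with $k+1$ rows only in the variables $r_t$. The ratio of the $\chi_{k_t}$ density to the $\chi_{k_t+1}$ density at $r_t$ is $\mathbb E\chi_{k_t}/r_t\le\sqrt{k_t}/r_t$. So the last probability is at most $e^X$ times the probability that the algorithm with $k+1$ rows selects $S$.

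These selection probabilities sum to at most one over $S$. Summing also over $m$ and $j$ gives $2n^2e^{X-\varepsilon^2p/16}$. The assumption on $p$ makes this at most $\delta/(8n)$. ∎

*Proof of Theorem 3.* Fix an optimal pivot order $o_1,\dots,o_n$, and condition on the set $B$ selected in previous blocks. For $o_i\notin B$, let $z_i$ be the residual of $l_{o_i}$ with respect to $B\cup\{o_1,\dots,o_{i-1}\}$. Then $\|z_i\|\le\mathrm{OPT}$.

The vectors $z_i$ do not depend on the current sketch. By (F1), they all satisfy $\|Gz_i\|^2\le(1+\varepsilon)k\,\mathrm{OPT}^2$, except with probability $\delta/(4n)$.

At any step of the block, let $o_i$ be the first unselected column in the optimal order. Its predecessors have all been selected, so its sketched residual has norm at most $\|Gz_i\|$. The sketched residual of the selected column is no longer than this. By Lemma 4, the true residual of the selected column has norm at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\,\mathrm{OPT}$.

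Take a union bound over the blocks and replace $\varepsilon$ by $\varepsilon/3$. ∎

## 5. Analysis of the Greedy Loss

**Theorem 6.** *If*
$$k\ge C\varepsilon^{-2}\bigl(b\log(2\Lambda)+\Lambda^5\bigr),$$
*then for every input the algorithm, with a Gaussian sketch, has greedy loss at most $1+\varepsilon$ with probability at least $1-\delta$.*

For fixed $\delta$ and $b\ge\log^5n$, this is within a factor $O(\log\log n)$ of the dimension that Theorem 2 requires.

We must now rule out residuals that look too long. An overestimate in a direction $x$ acts like an extra sketch row along $x$. We design an auxiliary pivoting process that imitates this row using a heavily weighted random vector. The process does not know $S$, so its output probabilities sum to one. This sum replaces the costly union bound over pivot sequences.

We use the parameters

$$\lambda=\frac{\varepsilon\sqrt k}{2000},\qquad a=\sqrt k-3\lambda,\qquad \omega=\frac{\sqrt k}{48\lambda},\qquad \gamma=\frac1{\lambda^2\Lambda^{3/2}},\qquad\eta=\frac{c_0}{\Lambda^2}.$$

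The small constant $c_0$ is chosen in the appendix. The constant in Theorem 6 is chosen last, so $\lambda^2/(b+\Lambda^5)$ can be assumed to exceed any given absolute constant.

### 5.1. Reduction to a Rank-One Perturbation

Fix $S$ as in Section 4.1. Let $\nu_t=|r_t-\sqrt{k_t}|$ for $t\le m$, and let

$$\nu_{m+1}=\max_j\bigl|\|G'u_j^{(m+1)}\|-\sqrt{k_{m+1}}\bigr|.$$

For $t\le m$, let $w_t$ be the smallest multiple of $\Lambda$ such that

$$w_t\ge1+\nu_t^2+\nu_{t+1}^2+\max_j(\rho_t\cdot u_j^{(t+1)})^2.\tag{4}$$

The variables $\nu_t^2$ and the maxima in (4) are $2m+1$ independent variables. By Gaussian concentration, each such variable $Y$ satisfies $\mathbb Ee^{Y/8}\lesssim n$. Hence, for a large absolute integer $C_0$, the event

$$\mathcal W_S:\quad\sum_tw_t\le C_0b\Lambda$$

fails with probability at most $e^{-10b\Lambda}$.

Let $\mathcal B_S$ be the event that $\mathcal A_S$ holds and that $N_t(u_j^{(t)})\ge\sqrt k-\lambda$ for all $t\le m$ and $j\notin S_{t-1}$. This event is increasing. For $v\in V_{m+1}$, let $\mathcal B_S(v)$ be the same event with $N_t$ replaced by $\widetilde N_t$, where

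$$\widetilde N_t(l)^2=N_t(l)^2+(v\cdot l)^2+20\Lambda\|\operatorname{proj}_{V_{m+1}}l\|^2.$$

**Lemma 7.** *For each $m<b$ there are numbers $Q_S\ge0$, indexed by the sequences of length $m$, such that $\sum_SQ_S\le e^{Cb\log(2\Lambda)}$ and*
$$\Pr[\mathcal W_S\cap\mathcal B_S(v)]\le e^{\|v\|^2/\omega}Q_S\qquad\text{for all }S\text{ and all }v\in V_{m+1}.$$

We first derive the theorem from this lemma.

*Proof of Theorem 6.* Fix $S$ and a column $j$ outside it. Put $x=u_j^{(m+1)}$ and $d=k-m$. For $s\ge(1+\varepsilon)k$, let $\sigma^2=s-d+1$.

Append to an unconditioned $G'$ the row $g=\sigma x+\xi$, where $\xi$ is an independent Gaussian vector in $V_{m+1}\cap x^\perp$. With probability at least $1/2$, the image of $x$ under the enlarged matrix has squared norm at least $s$. By Lemma 5, $\Pr[\mathcal B_S\mid\|G'x\|^2=s]$ is at most twice the probability of $\mathcal B_S$ for the enlarged matrix.

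Let $K$ be the set of $z\in V_{m+1}\cap x^\perp$ such that $|z\cdot u_i^{(m+1)}|\le\sqrt{10\Lambda}$ for all $i$. By (F4), it has Gaussian measure at least $1/2$. Write $\xi=z+v_0$, where $z$ is the nearest point of $K$, and put $v=\sqrt2(\sigma x+v_0)$. Every residual $l=l_i^{(t)}$ satisfies

$$(g\cdot l)^2\le(v\cdot l)^2+20\Lambda\|\operatorname{proj}_{V_{m+1}}l\|^2.$$

So $\mathcal B_S$ for the enlarged matrix implies $\mathcal B_S(v)$. We have $\|v\|^2=2\sigma^2+2\|v_0\|^2$ and $2/\omega\le\varepsilon/16$. Also, (F2) gives $\mathbb Ee^{2\|v_0\|^2/\omega}\le2$. Applying Lemma 7 conditionally on $\xi$, we obtain

$$\Pr\bigl[\mathcal B_S\bigm|\|G'x\|^2=s\bigr]\le2e^{-10b\Lambda}+4Q_Se^{\varepsilon(s-d+1)/16}.$$

Now integrate over $s\ge(1+\varepsilon)k$. In this range $s-d\ge\varepsilon k$, so (F1) with $\theta=\varepsilon/8$ yields

$$\Pr\bigl[\mathcal B_S,\ \|G'x\|^2\ge(1+\varepsilon)k\bigr]\le2e^{-10b\Lambda}+8Q_Se^{-\varepsilon^2k/32}.$$

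The sum over $S$, $m$, and $j$ is at most

$$2n^{b+1}e^{-10b\Lambda}+8n^2e^{Cb\log(2\Lambda)-\varepsilon^2k/32}\le\delta/(4n).$$

Apply Lemma 4 with $\varepsilon/2000$ in place of $\varepsilon$. On its event, every prefix $S$ of the actual pivot sequence satisfies $\mathcal B_S$. So, except with probability $\delta/(2n)$, every ratio of a squared sketched residual to the squared true residual lies between $(1-\varepsilon/2000)k$ and $(1+\varepsilon)k$.

Each pivot of the block is then greedy to within $1+\varepsilon$. A union bound over the blocks completes the proof. ∎

### 5.2. The Auxiliary Process

The process begins by guessing $(w_1,\dots,w_m)$. It chooses uniformly among the sequences of positive multiples of $\Lambda$ with sum at most $C_0b\Lambda$. There are at most $2^{C_0b}$ such sequences. It sets

$$\tau_t=\gamma\Bigl(\lambda^2+\sum_{s=t}^mw_s\Bigr)\le\Lambda^{-1/2}\quad(t\le m),\qquad\tau_{m+1}=0.$$

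It then draws a Gaussian matrix $G_1$ with $k$ rows and two Gaussian vectors $h_1,h^\circ$, all independent. At step $t$ it holds a matrix $G_t$ and a vector $h_t$, both supported on $V_t$.

**Selection.** If $w_t\ge\lambda^2$, the process selects a uniformly random remaining column. Otherwise, it skips the columns with $|h^\circ\cdot u_j^{(t)}|>\sqrt{10\Lambda}$. Among the rest, it minimizes $\|l_j^{(t)}\|\,F_t(u_j^{(t)})$, where

$$F_t(u)=a+\tau_t+\sqrt{(\|G_tu\|-a)^2+(h_t\cdot u)^2}.$$

Ties, and the case in which every column is skipped, are resolved arbitrarily.

**Update.** Let $q_t$ be the normalized residual of the selected column. Introduce polar coordinates

$$(\|G_tq_t\|-a,\ h_t\cdot q_t)=\lambda_t(\alpha_t,\beta_t),\qquad\alpha_t=\cos\varphi_t,\quad\beta_t=\sin\varphi_t.$$

A Householder reflection splits $G_t$ into a row $\|G_tq_t\|q_t+g_t$ and a remainder $G_{t+1}$. Let $\bar h_t$ be the projection of $h_t$ onto $V_{t+1}$. The process sets

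$$\rho_t=\alpha_tg_t+\beta_t\bar h_t,\qquad h_{t+1}=\alpha_t\bar h_t-\beta_tg_t,\qquad r_t=F_t(q_t)=a+\tau_t+\lambda_t.\tag{5}$$

At the end it sets $G'=G_{m+1}$. We evaluate $N_t$, $\widetilde N_t$, and the events of Section 5.1 on this triple $(r,\rho,G')$.

Fix $S$ and $w$, and perform the updates with the pivots forced to be $S$. A rotation of two independent Gaussian vectors gives two independent Gaussian vectors. By induction, the pairs $(r_t,\varphi_t)$, the vectors $\rho_t$, and $G',h_{m+1},h^\circ$ are therefore all independent. All but the pairs are Gaussian on their respective spaces. The density of $(r_t,\varphi_t)$ is

$$\lambda_t\,\psi_{k_t}(a+\lambda_t\alpha_t)\,\frac{e^{-\lambda_t^2\beta_t^2/2}}{\sqrt{2\pi}},\qquad\lambda_t=r_t-a-\tau_t,\tag{6}$$

where $\psi_d$ is the density of $\chi_d$.

Given $v\in V_{m+1}$, write

$$h_{m+1}=\xi+v/\sqrt\omega,\qquad h^\circ=\xi^\circ+v/\sqrt\omega.$$

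We call $(\xi,\xi^\circ)$ *typical* if both vectors have inner product at most $\sqrt{10\Lambda}$ in magnitude with every $u_j^{(t)}$, $t\le m+1$. The next lemma is proved in the appendix.

**Lemma 8.** *Suppose that $(r,\rho,G')$ satisfies $\mathcal W_S\cap\mathcal B_S(v)$, that $w$ is the sequence defined by (4), and that $(\xi,\xi^\circ)$ is typical. Then for at least half, by volume, of the angles $\varphi\in[-\eta/\lambda,\eta/\lambda]^m$, we have*
$$F_t(u_j^{(t)})\ge\widetilde N_t(u_j^{(t)})$$
*for every $t$ with $w_t<\lambda^2$ and every remaining column $j$ that is not skipped at step $t$.*

*Proof of Lemma 7.* The case $m=0$ is trivial. For $m\ge1$, let $P_S$ be the probability that the auxiliary process outputs $S$. We bound $P_S$ from below using the outcomes described in Lemma 8.

*The process selects $S$.* Column $c_t$ is not skipped at step $t$, because $v\perp q_t$. Its score is $r_t\|l_{c_t}^{(t)}\|$. By Lemma 8 and $\mathcal B_S(v)$, it is the unique minimizer whenever $w_t<\lambda^2$. There are at most $C_0b\Lambda/\lambda^2$ other steps. The random choices in those steps agree with $S$ with probability at least $n^{-C_0b\Lambda/\lambda^2}\ge e^{-C_0b}$.

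*The cost of the shift.* The set of typical pairs is symmetric, and by (F4) it has Gaussian measure at least $1/2$. By (F3), the pair $(\xi,\xi^\circ)$ is typical with probability at least $\frac12e^{-\|v\|^2/\omega}$.

*The cost of changing the distribution of $r$.* The events $\mathcal B_S(v)$ and $\mathcal W_S$ give $r_t\ge\sqrt k-\lambda$ and $\nu_t\le\lambda\sqrt\Lambda$. Hence $\lambda\le\lambda_t\le4\lambda\sqrt\Lambda$. For $|\varphi_t|\le\eta/\lambda$, it follows that

$$|\lambda_t\beta_t|\le1,\qquad 0\le r_t-(a+\lambda_t\alpha_t)=\tau_t+\lambda_t(1-\alpha_t)\le2\Lambda^{-1/2}.$$

The logarithmic derivative of $\psi_{k_t}$ is $(k_t-1)/r-r$. Between $a+\lambda_t\alpha_t$ and $r_t$, its magnitude is $O(1+\nu_t)$. By Cauchy–Schwarz, $\sum_t(1+\nu_t)\lesssim b\sqrt\Lambda$. So the product of the densities (6) is at least

$$e^{-Cb}\lambda^m\prod_t\psi_{k_t}(r_t).$$

We integrate over the angles allowed by Lemma 8 and then over $(r,\rho,G')$, each time taking the guess $w$ that satisfies the definition in (4). This gives

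$$P_S\ge2^{-C_0b}\,e^{-C_0b}\cdot\tfrac12e^{-\|v\|^2/\omega}\cdot\tfrac12(2\eta)^m\,e^{-Cb}\,\Pr[\mathcal W_S\cap\mathcal B_S(v)].$$

Since $\eta=c_0/\Lambda^2$ and $\sum_SP_S=1$, we may take $Q_S=e^{Cb\log(2\Lambda)}P_S$. ∎

## 6. Conclusions

For fixed $\delta$ and $b\ge\log^5n$, the Gaussian sketch dimension needed for nearly greedy V-BLAST pivots lies between $c\varepsilon^{-2}b$ and $C\varepsilon^{-2}b\log\log n$. Thus (1) can be improved by almost its entire logarithm, and by no more than that logarithm. The improvement does not extend to sign sketches, which attain (1) when $b\le\sqrt n$ and $k$ is large. The max-min guarantee needs only $p=O(b)$ Gaussian oversampling when $\varepsilon$ is fixed and $b\ge\log n$.

The examples have limitations. The threshold $k_0$ in Theorem 1 is not explicit, and the matrix in Theorem 2 is very ill conditioned. Neither example says anything about typical communication channels.

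We have not closed the $\log\log n$ gap, which arises from restricting the angles in Lemma 8. We also do not know whether the term $b/\varepsilon$ in Theorem 3 is necessary. Does the max-min guarantee hold with oversampling that is independent of the block size?

## Appendix A. Proof of Lemma 8

Implied constants in this appendix do not depend on $c_0$. Fix $t$ with $w_t<\lambda^2$, so that $\lambda\le\lambda_t\le4\lambda$. Fix $u=u_j^{(t)}$. We work with vectors indexed by $s=t,\dots,m+1$. For $s\le m$, define

$$y_s=q_s\cdot u,\qquad Z_s=\lambda_sy_s+\rho_s\cdot u.$$

For the last coordinate, define

$$y_{m+1}=\|\operatorname{proj}_{V_{m+1}}u\|,\qquad Z_{m+1}=\|G'u\|-ay_{m+1}.$$

Then $\|y\|=1$, and neither $y$ nor $Z$ depends on $\varphi$. The subscript $>s$ selects the coordinates after $s$, and the superscript $\perp$ denotes the component orthogonal to $y$. Put

$$M=\sum_{s=t}^mw_s\|y_{>s}\|^2=\sum_{s>t}y_s^2\sum_{i=t}^{s-1}w_i.$$

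**Step 1: the norm $N_t$.** We have

$$Z_s-\lambda_ty_s=\rho_s\cdot u+(r_s-r_t)y_s+(\tau_t-\tau_s)y_s.$$

For $s=m+1$, read $\rho_s=0$ and $r_s=\|G'u_j^{(m+1)}\|$; this coordinate vanishes if $j$ belongs to $S$. By (4), for $s\le m$ and for $s>t$, respectively,

$$(\rho_s\cdot u)^2\le w_s\|y_{>s}\|^2,\qquad (r_s-r_t)^2\le3(\nu_s^2+\nu_t^2+s-t)\le3\sum_{i=t}^{s-1}w_i.$$

Since $0\le\tau_t-\tau_s\le1$ and $m\le\lambda^2$, it follows that

$$\|Z^\perp\|\le\|Z-\lambda_ty\|\le4\sqrt M,\qquad\sum_{s=t}^m\|Z_{>s}\|^2\lesssim\lambda^2M.\tag{7}$$

By definition, $N_t(u)=\|ay+Z+(\tau_sy_s)_s\|$. Also $\|(\tau_sy_s)_s\|\le\frac12(\tau_t+\sum_s\tau_sy_s^2)$. The triangle inequality now gives

$$N_t(u)\le\|ay+Z\|+\tau_t-\tfrac\gamma2\bigl(M+\lambda^2y_{m+1}^2\bigr).\tag{8}$$

**Step 2: the score $F_t$.** Let $H_s=h_s\cdot u$ and $H=H_{m+1}$. For $s\le m$, put $Z'_s=\alpha_sZ_s-\beta_sH_{s+1}$, and put $Z'_{m+1}=Z_{m+1}$. Inverting the rotations (5) gives $H_s=\beta_sZ_s+\alpha_sH_{s+1}$ and

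$$\|G_tu\|=\|ay+Z'\|,\qquad\|Z'\|^2+H_t^2=\|Z\|^2+H^2.\tag{9}$$

Because $j$ is not skipped and $(\xi,\xi^\circ)$ is typical,

$$|H|\le3\sqrt{10\Lambda},\qquad H^2\ge\frac{(v\cdot u)^2}{2\omega}-10\Lambda y_{m+1}^2.\tag{10}$$

It suffices to prove

$$a+\sqrt{(\|ay+Z'\|-a)^2+H_t^2}\ \ge\ \|ay+Z\|+\frac{H^2}{12\lambda}-\frac{\gamma M}2.\tag{11}$$

Indeed, since $\lambda/\Lambda^{5/2}$ is large, (8)–(11) give

$$F_t(u)-N_t(u)\ge\frac{2(v\cdot u)^2}{\sqrt k}+\Bigl(\frac1{2\Lambda^{3/2}}-\frac\Lambda\lambda\Bigr)y_{m+1}^2\ge\frac2{\sqrt k}\bigl(\widetilde N_t(u)^2-N_t(u)^2\bigr).$$

The right side is at least $\widetilde N_t(u)-N_t(u)$, because $\widetilde N_t(u)\ge\sqrt k/2$ on $\mathcal B_S(v)$.

**Step 3: choosing the angles.** For $t-1\le s\le m$, unroll the recurrence as $H_{s+1}=\bar\alpha_sH+J_s$, where

$$\bar\alpha_s=\prod_{i=s+1}^m\alpha_i,\qquad J_s=\sum_{i=s+1}^m\beta_iZ_i\prod_{s<i'<i}\alpha_{i'}.$$

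Take $\varphi$ uniformly in the cube and condition on all $|\varphi_i|$. The $\alpha_i$ are then fixed. The $\beta_i$ have independent signs and magnitude at most $\eta/\lambda$. By (F4), with probability at least $1/2$,

$$|J_s|\lesssim\frac{\eta\sqrt\Lambda}\lambda\|Z_{>s}\|,\qquad\Bigl|\sum_{s=t}^m\beta_s\bar\alpha_sZ_s^\perp\Bigr|\lesssim\frac{\eta\sqrt{\Lambda M}}\lambda\tag{12}$$

hold simultaneously for all relevant $t,j,s$, since there are at most $2n^3$ inequalities. Fix such a $\varphi$.

Write $Z'-Z=E+E'$, where for $s\le m$

$$E_s=-(1-\alpha_s)Z_s-\beta_sJ_s,\qquad E'_s=-\beta_s\bar\alpha_sH,$$

and the last coordinates are zero. Then $\|E'\|\le\eta|H|$.

By (7) and (12), the vector $E$ without the single term $(1-\alpha_t)Z_t$ has norm $O(\eta^2\sqrt{\Lambda M}/\lambda)$. That single term has magnitude $O(\eta^2(\lambda+\sqrt M)/\lambda^2)$. Its component orthogonal to $y$ is smaller by the factor $\|y_{>t}\|\le\min(1,\sqrt M)$. Therefore

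$$\|E^\perp\|\lesssim\frac{\eta^2\sqrt{\Lambda M}}\lambda,\qquad\|Z'-Z\|\lesssim\eta\sqrt\Lambda\Bigl(1+\frac{\sqrt M}\lambda\Bigr).\tag{13}$$

The errors below are controlled by

$$\mathcal E=\frac{\eta\sqrt\Lambda\,M}{\lambda^2}+\frac{\Lambda M}{\lambda^3}=\Bigl(c_0+\frac{\Lambda^{5/2}}\lambda\Bigr)\gamma M.$$

Our choice of constants makes this an arbitrarily small multiple of $\gamma M$.

**Step 4: the case $\sqrt M>\lambda/8$.** The left side of (11) is at least $\|ay+Z\|-\|Z'-Z\|$. By (10) and (13), both $\|Z'-Z\|$ and $H^2/\lambda$ are $O(\mathcal E)$. So (11) holds.

**Step 5: the case $\sqrt M\le\lambda/8$.** Put

$$\mu=y\cdot Z,\qquad\mu'=y\cdot Z',\qquad B=\|Z^\perp\|^2,\qquad B+\Delta=\|Z'^\perp\|^2.$$

By (7), $\mu\in[\lambda/2,9\lambda/2]$ and $B\le16M$. By (12) and (13),

$$|\Delta|\le2\|Z^\perp\|\|E^\perp\|+2|Z^\perp\cdot E'|+(\|E^\perp\|+\|E'\|)^2\lesssim\eta\Bigl(H^2+\frac{\sqrt\Lambda\,M}\lambda\Bigr).\tag{14}$$

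We also have $|\mu'-\mu|\lesssim\eta\sqrt\Lambda$ and $|H_t|\le|H|+|J_{t-1}|\lesssim\sqrt\Lambda$.

Let $\bar\mu=(\mu'^2+H_t^2)^{1/2}$. Then $\mu,\mu',\bar\mu\in[\lambda/4,5\lambda]$, and (9) says that $\bar\mu^2=\mu^2+H^2-\Delta$. Hence

$$\bar\mu-\mu\ge\frac{H^2}{10\lambda}-\frac{2|\Delta|}\lambda,\qquad0\le1-\frac{\mu'}{\bar\mu}\lesssim\frac\Lambda{\lambda^2}.\tag{15}$$

Define $f(\mu,B)=\sqrt{(a+\mu)^2+B}-a-\mu$, so that $\|ay+Z\|=a+\mu+f(\mu,B)$. Since $a\ge\lambda$, for nonnegative arguments we have

$$0\le f\le B/\lambda,\qquad|\partial_\mu f|\le B/\lambda^2,\qquad|\partial_Bf|\le1/\lambda.$$

Apply Cauchy–Schwarz with the unit vector $(\mu',H_t)/\bar\mu$. The left side of (11) is at least

$$a+\bar\mu+\frac{\mu'}{\bar\mu}f(\mu',B+\Delta)\ \ge\ a+\bar\mu+f(\mu,B)-O\Bigl(\frac{|\Delta|}\lambda+\mathcal E\Bigr).$$

By (14) and (15), this is at least

$$\|ay+Z\|+\Bigl(\frac1{10}-O(\eta)\Bigr)\frac{H^2}\lambda-O(\mathcal E).$$

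For small $c_0$ and large $\lambda/\Lambda^{5/2}$, this proves (11). ∎
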